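# CANCELLATION IN CONTINUOUS CHAIN-OF-THOUGHT REASONING: A SHORT PROOF OF THE FRONTIER–HISTORY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The frontier–history theorem states that a two-block softmax Transformer can run breadth-first search exactly while feeding back only the current frontier. The model recovers the visited set from its cache and returns the reachable one of two candidate nodes. We give a short, self-contained proof in the original setting: $N$ nodes, at most $M_{\max}$ edges, orthonormal token embeddings, and exact real arithmetic. The proof chooses attention values that sum to zero over each edge and over the candidate pair. Uniform attention then sees only the search history, and reweighting a delimiter exposes exactly the two nodes before it. Visited-set recovery, frontier expansion, and answer readout all follow from one identity. The original phase marker, role register, attention sink, and candidate head are no longer needed, and neither are the leakage estimates in the second block. The construction has four active heads, width $3N+8$, and polynomially bounded weights.

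## 1 INTRODUCTION

In continuous chain-of-thought reasoning, a language model takes its last hidden state as its next input (Hao et al., 2025). Information can reach a later step through this feedback vector or through the key–value (KV) cache. Graph reachability is a setting in which both routes can be described exactly.

Zhu et al. (2025) construct a two-layer Transformer whose feedback superposes every node reached so far. Anonymous (2026, Theorem 1) shows that the newest frontier is enough, because earlier frontiers can be read from the cache. We call this result the *frontier–history theorem*. Its original proof is the only one known to us.

Much of that proof keeps unwanted tokens out of attention averages. Nodes in the prompt must not count as visited, so a marker head detects the reasoning phase and a gate fills a separate frontier register. Softmax gives weight to irrelevant edges, so a sink and a large attention scale separate signal from leakage. The answer needs another head with its own error bound. This raises a question: *can the unwanted contributions be made to cancel, so that they never have to be suppressed?*

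We show that they can. Our contributions are as follows:

- We assign values under which the graph and the candidates contribute exactly zero to a uniform average. Every attention output needed in the second block then has a short closed form.
- We prove all three parts of the frontier–history theorem from these formulas, with the architecture, prompt, and hypotheses unchanged (Theorem 1). The whole proof is in Section 3.2 and invokes no external result.
- We reduce the active heads from six to four and the width from at least $10N+16$ to $3N+8$, with explicit weights of polynomial magnitude.

## 2 Motivating Observations

The prompt lists nodes in pairs, each closed by a delimiter. A pair is either an edge or the two candidates. As in earlier constructions, the first block copies each pair to its delimiter.

**Observation 1: A delimiter can cancel its pair.** Give each node token $v$ the value $e_v$, and give the delimiter after $u,v$ the value $-(e_u+e_v)$. The three values sum to zero. A uniform average therefore contains only the root and the continuous thoughts. No position needs to know whether reasoning has begun.

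**Observation 2: Reweighting a delimiter exposes its pair.** Give one delimiter attention score $\theta$, and leave its two nodes at score zero. Before softmax normalization, the three positions contribute $(1-\exp\theta)(e_u+e_v)$. An edge with score zero contributes nothing, however much attention it receives. We use positive scores to expose the edges leaving the frontier, and a negative score to expose the candidates.

## 3 Cancellation Model of Frontier–History Reasoning

### 3.1 Graph Task and Architecture

We restate the setting of Anonymous (2026).

**Graphs and frontiers.** A directed graph has a node set $V$ of size $N\ge2$ and edges $(s_m,t_m)$ for $1\le m\le M$, where $0\le M\le M_{\max}$. A legal instance also specifies a root $r$ and distinct candidates $c_1,c_2$, of which exactly one, $c_\star$, is reachable from $r$. Let $F_c$ be the set of nodes at distance $c$ from $r$, and let $R_c=F_0\cup\dots\cup F_c$. Writing $\mathcal N(F)$ for the out-neighbors of $F$, we have

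$$F_0=\{r\},\qquad F_{c+1}=\mathcal N(F_c)\setminus R_c. \tag{1}$$

The set $R_{N-1}$ consists of all reachable nodes.

**Prompt and feedback.** Each node, each special token, and one anchor $\star$ has its own standard basis vector. A set $F\subseteq V$ is encoded by

$$\phi(F)=\frac{e_\star+\sum_{v\in F}e_v}{\sqrt{1+|F|}}.$$

The prompt is

$$\langle s\rangle,\ s_1,t_1,\langle e\rangle,\ \dots,\ s_M,t_M,\langle e\rangle,\ \langle Q\rangle,\ c_1,c_2,\langle R\rangle,\ r.$$

For $0\le c<N$, let $z_c$ be the input at position $i_c=3M+6+c$. Thus $z_0=e_r$, and for $c\ge1$ the input $z_c$ is the model's output at $i_{c-1}$. The token $\langle A\rangle$ follows at $i_A=i_{N-1}+1$. Every position is at most

$$P:=3M_{\max}+N+6.$$

**Transformer.** The initial state $h_i^{(0)}$ is the content input $x_i$ plus the positional encoding $\pi_i=(\cos i\omega,\sin i\omega)$, which occupies two separate coordinates. Here $\omega=1/(P+1)$. For $\ell=1,2$,

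$$u_i^{(\ell)}=h_i^{(\ell-1)}+\mathrm{MHA}_\ell\big(h_{\le i}^{(\ell-1)}\big),\qquad h_i^{(\ell)}=\frac{u_i^{(\ell)}+\mathrm{FFN}_\ell(u_i^{(\ell)})}{\big\|u_i^{(\ell)}+\mathrm{FFN}_\ell(u_i^{(\ell)})\big\|_2}.$$

Each attention map has three softmax heads over all positions $j\le i$. Each feed-forward network (FFN) has biases and one ReLU hidden layer. Parameters are shared across positions, and arithmetic is exact. The logit of node $v$ is the $v$-coordinate of the output.

### 3.2 Exact Search from a Single Identity

**Theorem 1.** *Let $N\ge2$ and $M_{\max}\ge0$. There is a Transformer of the form above, with parameters depending only on $N$ and $M_{\max}$, such that on every legal prompt all normalizations are defined and the following hold.*

*i. **Frontier updates.** $h^{(2)}_{i_c}=\phi(F_{c+1})$ for $0\le c<N$. Hence $z_c=\phi(F_c)$ for $1\le c<N$.*

*ii. **Visited-set recovery.** For $0\le c<N$, Block 1 retains $z_c$ in the frontier coordinates; in fact $h^{(1)}_{i_c}=z_c$. A uniform causal head in Block 2 returns $b_c\in\mathbb R^N$ with $\operatorname{supp}(b_c)=R_c$.*

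*iii. **Answer readout.** $h^{(2)}_{i_A}=e_{c_\star}$, so the logit of $c_\star$ exceeds that of every other node by one.*

*The model has width $d=3N+8$, two active heads per block, $O(N)$ hidden units per FFN, and parameters of magnitude $O(P^5)$.*

*Proof.* We evaluate the model on the intended input sequence, in which $z_c=\phi(F_c)$ for $1\le c<N$. Once part i is verified on this sequence, causality and induction on $c$ show that it is the sequence produced by feedback.

**State layout.** Write

$$h=[X;\ X_\star;\ f;\ S;\ T;\ \pi]\in\mathbb R^{3N+8}.$$

The node coordinates $X\in\mathbb R^N$ and the anchor coordinate $X_\star$ are the frontier coordinates. The flags $f=(f_s,f_e,f_Q,f_R,f_A)$ are the coordinates of the five special tokens. The registers $S,T\in\mathbb R^N$ start at zero. We also write $e_v$ for the basis vector of $v$ in $\mathbb R^N$. The third head of each block has zero output projection.

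**One ramp for both FFNs.** Let $\sigma(t)=\max\{t,0\}$ and

$$\rho(t)=\sigma(P^3t)-\sigma(P^3t-1).$$

Then $\rho(t)=0$ for $t\le0$ and $\rho(t)=1$ for $t\ge P^{-3}$. We apply $\rho$ coordinatewise, and a scalar added to a vector is added to every coordinate.

In each block we specify $u+\mathrm{FFN}(u)$ as an affine map plus at most $3N$ ramps of affine functions of $u$. One hidden layer realizes such a map. Each ramp takes two units. Another $2d$ units supply $u=\sigma(u)-\sigma(-u)$, from which the output layer forms the affine part and subtracts the residual.

#### Block 1: Copying Each Pair to Its Delimiter

**Copy heads.** For $k=1,2$, head $k$ has query $\eta\pi_i$, key $\pi_{j+k}$ (a fixed rotation of $\pi_j$), and value $X_j$, where $\eta=\ln(3P)/(1-\cos\omega)$. Head 2 writes to $S$ and head 1 writes to $T$. All entries written lie in $[0,1]$.

The score of position $j$ is $\eta\cos((i-k-j)\omega)$. For $i>k$, it equals $\eta$ at $j=i-k$. At every other $j$, the angle has absolute value in $[\omega,1]$, so the score is at most $\eta-\ln(3P)$. Position $i-k$ therefore receives weight at least $3/4$. If it holds a node token, the copy is at least $3/4$ at that node and at most $1/4$ at all others.

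**Shared FFN.** Keep $X,X_\star,f$, erase $\pi$, and simultaneously set

$$S\leftarrow\rho\big(S+f_e-\tfrac32\big),\qquad T\leftarrow\rho\big(T+f_e+f_R-\tfrac32\big)+\rho\big(S+f_R-\tfrac32\big).$$

Each ramp returns zero when its flags are off, and otherwise rounds its copy to the exact basis vector. Since $c_1\ne c_2$, the resulting state has norm $\sqrt3$ at both $\langle e\rangle$ and $\langle R\rangle$. Elsewhere it is the unit vector $x_i$. Thus $h_i^{(1)}$ is as follows, with unlisted coordinates equal to zero:

$$\begin{aligned}
\text{at the $m$-th }\langle e\rangle:&\quad (f_e,S,T)=(1,\ e_{s_m},\ e_{t_m})/\sqrt3,\\
\text{at }\langle R\rangle:&\quad (f_R,T)=(1,\ e_{c_1}+e_{c_2})/\sqrt3,\\
\text{elsewhere}:&\quad h_i^{(1)}=x_i.
\end{aligned}\tag{2}$$

In particular, $h^{(1)}_{i_c}=z_c$.

#### Block 2: Cancellation, Expansion, and Readout

**Shared values.** Both heads use the same linear function of $h_j^{(1)}$ as their value:

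$$w_j=X_j-\sqrt3\,(S_j+T_j)-f_{A,j}\mathbf 1\in\mathbb R^N.$$

Let $\bar z_c$ be the node part of $z_c$. By (2), the values are:

| Input at $j$ | node $v$ | delimiter after $u,v$ | $\langle s\rangle$ or $\langle Q\rangle$ | $z_c$ | $\langle A\rangle$ |
|---|---|---|---|---|---|
| $w_j$ | $e_v$ | $-e_u-e_v$ | $0$ | $\bar z_c$ | $-\mathbf 1$ |

All entries of these values, and hence of both head outputs, lie in $[-2,1]$. The values before the root sum to zero, so

$$\sum_{j\le i_c}w_j=H_c:=\bar z_0+\dots+\bar z_c,\qquad \sum_{j\le i_A}w_j=H_{N-1}-\mathbf 1.$$

The frontiers are disjoint, and $1/\sqrt{N+1}\ge2/(N+2)\ge2/P$. Therefore

$$\operatorname{supp}(\bar z_c)=F_c,\quad \operatorname{supp}(H_c)=R_c,\quad\text{and the nonzero entries of both lie in }[2/P,\,1]. \tag{3}$$

A head with scores $\theta_j$ and normalizer $Z=\sum_{j\le i}\exp\theta_j$ returns

$$\frac1Z\sum_{j\le i}\exp(\theta_j)\,w_j=\frac1Z\Big(\sum_{j\le i}w_j+\sum_{j\le i}(\exp\theta_j-1)\,w_j\Big). \tag{4}$$

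Only positions with nonzero score enter the last sum. We apply this identity three times.

**History head.** This head has zero queries and keys, and we call its output $b$. At $i_c$, identity (4) gives

$$b_c=H_c/i_c. \tag{5}$$

By (3), its support is $R_c$, which completes part ii.

**Search head.** This head has query $(X_i,\ f_{A,i})$ and key $\sqrt3\,(S_j,\ -f_{R,j}\ln P)$, and we call its output $a$. At $i_c$, the $m$-th edge delimiter has score $(\bar z_c)_{s_m}\in[0,1]$, and all other scores are zero. Hence $Z\le3P$, and (4) gives

$$Za=H_c-\sum_{m:\,s_m\in F_c}\big(\exp((\bar z_c)_{s_m})-1\big)(e_{s_m}+e_{t_m}). \tag{6}$$

At $i_A$, the only nonzero score is $-\ln P$, at $\langle R\rangle$. Hence $Z\le P$, and (4) gives

$$Za=H_{N-1}-\mathbf 1+(1-1/P)(e_{c_1}+e_{c_2}). \tag{7}$$

**Shared FFN.** The heads add $a$ to $S$ and $b$ to $T$. By (2), these registers are zero at every $i_c$ and at $i_A$, so at those positions the FFN reads $a$ and $b$ from them exactly. Set

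$$X\leftarrow\rho\big(-a-P^2(b+3f_A)\big)+\rho\big(a+f_A-1\big),\qquad X_\star\leftarrow1-f_A, \tag{8}$$

and erase all other coordinates. The anchor is one at every position other than $i_A$, so normalization is defined there.

**Frontier updates.** At $i_c$ we have $f_A=0$. The second ramp in (8) vanishes because $a_v\le1$, leaving $X_v=\rho(-a_v-P^2b_v)$.

- If $v\in R_c$, then $P^2b_v\ge2\ge-a_v$ by (3) and (5). Thus $X_v=0$.
- If $v\notin R_c$, then $b_v=(H_c)_v=0$, and $v$ is not a source in (6). So $-Za_v$ is a sum with one term for each edge from $F_c$ to $v$. Each term is at least $2/P$, by (3) and $\exp t-1\ge t$. If there is no such edge, then $a_v=0$ and $X_v=0$. Otherwise $-a_v\ge2/(3P^2)\ge P^{-3}$ and $X_v=1$.

By (1), $X$ is the indicator of $F_{c+1}$. Since $X_\star=1$, normalization gives $\phi(F_{c+1})$. This proves part i.

**Answer readout.** At $i_A$ we have $f_A=1$. The argument of the first ramp in (8) is at most $2-P^2<0$, so $X_v=\rho(a_v)$ and $X_\star=0$. We use (3) and (7).

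- If $v$ is not a candidate, then $Za_v=(H_{N-1})_v-1\le0$.
- If $v$ is the unreachable candidate, then $Za_v=-1/P<0$.
- If $v=c_\star$, then $Za_v=(H_{N-1})_v-1/P\ge1/P$, so $a_v\ge P^{-2}$.

The state is therefore the unit vector $e_{c_\star}$, which proves part iii.

Finally, each FFN has at most $6N+2d$ hidden units and parameters of magnitude $O(P^5)$. The attention parameters are $O(\eta)=O(P^2\log P)$. $\square$

The proof allows cycles, self-loops, repeated edges, empty frontiers, $M=0$, and $c_\star=r$.

## 4 Comparing the Two Constructions

Both constructions implement the same mechanism. Feedback carries only the current frontier, and a uniform head reads earlier frontiers from the cache to exclude visited nodes. Our $b_c$ in (5) is exactly the vector in Equation 40 of Anonymous (2026). Table 1 lists what each proof must build and check.

| | Anonymous (2026) | This paper |
|---|---|---|
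| Active heads | $3+3$ | $2+2$ |
| Registers beyond content and position | $S,T,C,U$, roles, six work blocks | $S,T$ |
| Width | at least $10N+16$ | $3N+8$ |
| Detection of the reasoning phase | marker head and gate | none |
| Attention sink | yes | none |
| Softmax leakage estimates | copy, expansion, candidate | copy |
| Nonlinear FFN primitives | three ramps and a conditional gate | one ramp |

Table 1: Components of the two proofs.

**Where the savings come from.** The original proof stores $z_c/\sqrt2$ in a register that must vanish before the root. This requirement is the reason for its phase detection. We leave $z_c$ in coordinates shared with the prompt's node tokens, and the delimiters cancel those tokens. Irrelevant edges are then absent from the numerator in (6), so there is no leakage to bound. Equation (7) lets the same head handle the answer.

**Weight magnitudes.** Removing leakage also avoids a very steep threshold. Let $M_{\max}\ge1$ and $\delta=1/\sqrt{N+1}$. For an attention scale $\alpha$, Equations 37–38 of the original proof place a ramp between $\mu_-=M_{\max}\exp(-\alpha)$ and a bound $\mu_+<\exp(-\alpha(1-\delta))/M_{\max}$. The requirement $\mu_-<\mu_+$ forces $\exp(\alpha\delta)>M_{\max}^2$. The slope of that ramp thus exceeds

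$$1/\mu_+>M_{\max}^{\,2(\sqrt{N+1}-1)}.$$

This is superpolynomial in $P$ when, for example, $M_{\max}=N$. Our ramp has slope $P^3$.

## 5 Other Related Work

**Constructions for reachability.** The statement of parts i–iii, the anchor encoding, and the use of a uniform history head to exclude visited nodes are due to Anonymous (2026). Copying pairs to delimiters with rotated positional encodings, and matching a thought against edge sources, are due to Zhu et al. (2025). We use the ungated copy heads of Anonymous (2026).

Other constructions prove different statements. Zhu et al. (2025) feed back the cumulative set and use a discontinuous activation. Suleymanzade et al. (2026) give a search recurrence whose token holds both the frontier and the visited set. Izermine et al. (2026) obtain exact propagation in a flow model by replacing softmax with linear attention.

**Signed values and standard primitives.** Uniform attention over values of opposite sign is a standard way to count brackets (Bhattamishra et al., 2020; Yao et al., 2021), and Observation 1 is a vector-valued form of it. Subtraction is also used to remove attention noise (Ye et al., 2024) and the uniform component of softmax (Lu et al., 2026). Those methods change the attention operator, whereas we keep ordinary softmax and put the cancellation in the values. ReLU ramps, gating by flags, and residual cancellation appear in the original proof and are collected by Yang et al. (2026). Our contribution is the choice of one value map from which (5), (6), and (7) all follow.

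## 6 Concluding Remarks

The frontier–history theorem has a short proof once each delimiter cancels the pair it closes. Uniform attention recovers the history, raising the scores of matching edges advances the search, and lowering the score of the candidate delimiter yields the answer.

Like the original result, ours is an existence theorem for bounded graph size, orthonormal embeddings, and exact arithmetic. We do not analyze rounding error, and we make no claim that trained models use cancellation.

## AI USE STATEMENT

This paper and its proof were produced by an AI system. The proof has not been checked by a proof assistant.
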